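# INTEGRATED RISK CAN BEAT POINTWISE RISK: MINIMAX EXPONENTS FOR SURROGATE-ASSISTED CATE ESTIMATION UNDER SMOOTH DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When missingness of an outcome depends on post-treatment surrogates, the conditional average treatment effect (CATE) is identified by integrating the surrogates out. The SA-learner estimates it at an oracle rate plus products of nuisance errors. We determine how far this guarantee can be improved. We assume bounded outcomes, positivity, Hölder smoothness of the CATE and the nuisance functions, and sufficiently smooth densities for the covariates and the labeled units. In this model we find the pointwise and the $L^2$ minimax rates, up to logarithmic factors. On an open set of smoothness parameters, the $L^2$ rate is polynomially faster than the pointwise rate, in contrast to the known complete-data rates. We attain the faster rate by a spectral projection learned from the data. On part of that set, every U-statistic of fixed order with a nonrandom kernel is polynomially suboptimal.

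## 1 INTRODUCTION

Treatment decisions for individuals rely on the CATE, but the outcome that defines it is often recorded for only part of a study. If dropout depends on intermediate measurements, the analysis must adjust for these surrogates and then average over them. The nuisance functions then depend on $d$ covariates and $q$ surrogates, whereas the target depends only on the covariates.

The SA-learner (Anonymous, n.d.) addresses this problem by regressing a doubly robust score on the covariates. Its $L^2$ error bound is the oracle rate plus $\max(r_\mu r_\rho,r_\nu r_\pi)$, where the $r$'s are nuisance errors. No lower bound accompanies it. It is therefore unclear when the oracle rate is attainable and what replaces it otherwise.

Complete-data theory suggests an answer. With nuisance smoothness $\alpha,\beta$ and CATE smoothness $\gamma$, the rate is $n^{-1/\Lambda}$ with
$$\Lambda=\max\Big\{2+\frac d\gamma,\ 1+\frac d{2\gamma}+\frac{d}{2(\alpha+\beta)}\Big\},\tag{1}$$
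both at a point (Kennedy et al., 2024) and in $L^2$ (Liu & Neykov, 2026), under conditions on the design. One might simply replace the last $d$ by $d+q$. We show that this is correct if $\gamma\ge\alpha+\beta$. If $\gamma<\alpha+\beta$, it is wrong whenever it predicts a rate slower than the oracle's.

Our contributions concern the Hölder model with smooth design densities in Assumption 2:

- We determine the pointwise and $L^2$ minimax exponents for all $\alpha,\beta>0$ and $\gamma\ge\min(\alpha,\beta)$. The lower bounds hold even in a randomized trial with known uniform design densities.
- We characterize when the two exponents differ. In that region, a spectral step improves the $L^2$ error beyond the minimax error at any given point.
- We prove a lower bound for U-statistics of every fixed order with nonrandom kernels. On an open set of parameters, none attains the $L^2$ exponent.

## 2 Related Works

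### 2.1 Semi-supervised learning and missing outcomes

Zhang et al. (2023) estimate means from selectively labeled data. Robins et al. (2009; 2017) derive minimax rates for a mean with outcomes missing at random, and attain them by higher-order influence functions. We follow them in imposing smoothness on the density of the labeled units. Our priors build on their random-sign perturbations and on those of Birgé & Massart (1995).

### 2.2 Causal inference with surrogate outcomes

Kallus & Mao (2024) give efficiency bounds for average effects with surrogates. Zeng et al. (2024) treat dose-response curves, and the SA-learner treats the CATE. These works use first-order corrections. Bonvini & Kennedy (2022) obtain higher-order upper bounds for dose-response curves, which also involve integrating out some arguments of a regression.

### 2.3 Conditional average treatment effect estimation

The closest results are those of Kennedy et al. (2024) and Liu & Neykov (2026). There, second-order corrections suffice and the pointwise and $L^2$ rates agree. Hou & Li (2026) show that a rough design can slow pointwise estimation. Our rate for $\gamma\ge\alpha+\beta$ is the expected analogue of (1). To our knowledge, the rates for $\gamma<\alpha+\beta$, the gap between the two losses and the U-statistic bound are new. Cai & Low (2005) show that quadratic estimators of a quadratic functional can be suboptimal over sparse classes, whereas our classes are Hölder balls.

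We borrow three tools. The decomposition of a product by scales is the paraproduct of Bony (1981). Recovering the column space of a wide, sparsely observed matrix from a debiased Gram matrix follows Florescu & Perkins (2016) and Cai et al. (2021). The lower bounds use the information-percolation method of Polyanskiy & Wu (2020) and Abbe & Boix-Adserà (2020).

**Notation.** The Hölder ball $\mathcal H^s(L)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of the highest order Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. Function norms use Lebesgue measure. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms. Constants $c,C$ depend only on fixed model parameters, and $n$ is taken sufficiently large.

## 3 Problem Formulation

We observe $n$ independent copies of $O=(X,A,S,R,RY)$. Here $X\in[0,1]^d$ are covariates, $A\in\{0,1\}$ is the treatment, $S\in[0,1]^q$ are surrogates, and $R$ indicates whether $Y\in[-1,1]$ is recorded. Let $d,q\ge1$, $Z=(X,S)$ and $D=d+q$. The target is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

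**Assumption 1.** *$(S,Y)=(S(A),Y(A))$. For $a=0,1$, we have $Y(a)\perp A\mid X$ and $R\perp Y\mid Z,A=a$.*

Write
$$\mu_a(z)=\mathbb E[Y\mid Z=z,A=a,R=1],\qquad \rho_a(z)=\mathbb P(R=1\mid Z=z,A=a).$$
The *design densities* are the density $f_a$ of $\mathbb P(X\in\cdot\,,A=a)$ and the density $g_a$ of $\mathbb P(Z\in\cdot\,,A=a,R=1)$.

**Assumption 2.** *For fixed $\alpha,\beta>0$, $\gamma\ge\min(\alpha,\beta)$, $L\ge4$ and $\kappa\ge\max(\alpha,\beta,\gamma D/d)$:*

*(a) $\rho_a\in\mathcal H^\alpha(L)$, $\rho_a\ge1/L$, $\mu_a\in\mathcal H^\beta(L)$ and $\tau\in\mathcal H^\gamma(L)$;*

*(b) $f_a,g_a\in\mathcal H^\kappa(L)$ and $f_a,g_a\ge1/L$.*

Let $\mathcal P$ be the resulting class of laws of $O$. All the functions above are unknown. As in Proposition 1 of Anonymous (n.d.),
$$\tau=\nu_1-\nu_0,\qquad \nu_a(x)=\int\mu_a(x,s)\,\frac{g_a(x,s)}{\rho_a(x,s)f_a(x)}\,ds.\tag{2}$$
By (2), $\tau$ always has smoothness $\min(\alpha,\beta)$, so the condition on $\gamma$ is no real restriction. Part (b) is a real restriction, needed for the upper bounds only.

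Put
$$u=\min(\alpha,\beta),\qquad v=\max(\alpha,\beta),\qquad \sigma=\alpha+\beta,\qquad r_*=\frac{1-u/\gamma}{v},$$
and define
$$\Lambda_0=2+\frac d\gamma,\qquad \Lambda_1=1+\frac d{2\max(\gamma,\sigma)}+\frac D{2\sigma}.$$
If $2u<\gamma<\sigma$, also define
$$\Lambda_2=\frac{2u}\gamma+\frac d{2\gamma}+\frac{Dr_*}2,\qquad \Lambda_3=1+\frac d{2\gamma}+\frac{Dr_*}2 .$$
Otherwise set $\Lambda_2=\Lambda_3=0$. Finally, let
$$\Lambda_{\rm int}=\max(\Lambda_0,\Lambda_1,\Lambda_2),\qquad \Lambda_{\rm pt}=\max(\Lambda_0,\Lambda_1,\Lambda_3).$$
The oracle rate is $n^{-1/\Lambda_0}$.

## 4 Methods

Let $\epsilon=n^{-1/\Lambda}$, where $\Lambda$ is $\Lambda_{\rm pt}$ or $\Lambda_{\rm int}$. Split the sample into five folds of size $\lfloor n/5\rfloor$, numbered $0$ to $4$.

### 4.1 Decomposition by scales

On fold 0, construct $\hat f_a,\hat g_a$ that satisfy Assumption 2(b) and
$$\mathbb E\|\hat f_a-f_a\|_\infty^2+\mathbb E\|\hat g_a-g_a\|_\infty^2\le C(\log n/n)^{2\kappa/(2\kappa+D)}\le C\epsilon^2\log n.\tag{3}$$
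Piecewise polynomial projection estimators have this standard rate. Replacing one by a nearest member of the class at most doubles its error.

Fix an arm and condition on fold 0. The bounded weights $\mathbf 1\{A=a\}RY/\hat g_a(Z)$ and $\mathbf 1\{A=a\}/\hat f_a(X)$ represent, respectively,
$$\mu^\circ=\mu_ag_a/\hat g_a\in\mathcal H^\beta(C),\qquad p^\circ=g_a/(\rho_a\hat f_a)\in\mathcal H^\alpha(C).$$
Specifically, for $F\in\{\mu^\circ,p^\circ\}$, let $\hat F_i(\varphi)$ be the average over fold $i$ of the corresponding weight times $\varphi(Z)$. Since $Z$ has a bounded density,
$$\mathbb E\hat F_i(\varphi)=\int F\varphi,\qquad \operatorname{Var}\hat F_i(\varphi)\le C\|\varphi\|_2^2/n.\tag{4}$$
We estimate a projection of $\nu^\circ=\int\mu^\circ p^\circ\,ds$.

Let $\ell=\lceil\max(\alpha,\beta,\gamma)\rceil$. Let $\mathsf P_k$ be the orthogonal projection onto piecewise polynomials of total degree at most $\ell$ on the dyadic cubes of side $2^{-k}$ in $[0,1]^D$. Set
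$$\mathsf P_{-1}=0,\qquad \Delta_k=\mathsf P_k-\mathsf P_{k-1},\qquad \mathsf R_k=I-(\mathsf P_k+\mathsf P_{k-1})/2.$$
Let $\Pi_j$ be the analogous projection on $[0,1]^d$, with degree $2\ell$. Put $K=\lfloor\sigma^{-1}\log_2(1/\epsilon)\rfloor$ and $J=\lfloor\gamma^{-1}\log_2(1/\epsilon)\rfloor$.

A *piece* is indexed by an ordering $(F,G)$ of $(\mu^\circ,p^\circ)$, a level $0\le k\le K$, and a level $\min(k,J)\le j\le J$. It is the function
$$T=\Pi_{k,j}\int(\mathsf R_kF)(\Delta_kG)\,ds,\qquad 
\Pi_{k,j}=\begin{cases}\Pi_j,&j=\min(k,J),\\ \Pi_j-\Pi_{j-1},&j>k.\end{cases}$$
With $s_F,s_G$ the smoothness indices of $F,G$, write
$$\delta=2^{-k},\quad h=2^{-j},\quad \eta_F=h^{s_F},\quad \eta_G=\delta^{s_G},\quad \Gamma=n^{-1}h^{-d/2}\delta^{-D/2}.$$

**Proposition 1.** *The pieces sum to $\Pi_J\nu^\circ$ up to a uniform error $C\epsilon$. If $j>k$, then $T=\Pi_{k,j}\int F\,\Delta_kG\,ds$ and $\|T\|_\infty\le C\eta_F\eta_G$.*

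Identify projections with their integral kernels. Put $\mathcal K_x(x',s)=\Pi_{k,j}(x,x')$ and $\tilde G(z)=\hat G_4(\Delta_k(z,\cdot))$.

**Proposition 2.** *The estimator $\hat T(x)=\hat F_3(\mathsf R_k(\mathcal K_x\tilde G))$ is unbiased for $T(x)$, with variance at most $C(\epsilon^2+\Gamma^2)$.*

**Algorithm 1.** *(Multiscale learner, with $\Lambda=\Lambda_{\rm pt}$)*

*Step 1. In each arm, estimate every piece with $\Gamma\le\epsilon$ by $\hat T$, and every other piece by zero.*

*Step 2. Add the estimates within each arm, and subtract the control total from the treated total.*

### 4.2 The spectral learner

Call a piece *hard* if $\Gamma>\epsilon$ and $\eta_F\eta_G>\epsilon$. For such a piece, neither of the preceding bounds is good enough.

**Proposition 3.** *If $\Gamma>\epsilon$, then $j>k$. For $\Lambda=\Lambda_{\rm pt}$, no piece is hard. For $\Lambda=\Lambda_{\rm int}$, every hard piece satisfies*
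$$\eta_G^2\Gamma\le\epsilon^2,\qquad \eta_F\eta_G\Gamma(h/\delta)^{d/2}\le\epsilon^2.\tag{5}$$

Consider a hard piece and a dyadic cube $\mathcal C\subset[0,1]^d$ of side $\delta$. Let the vector $e(x)$ list an orthonormal basis of the range of $\Pi_j-\Pi_{j-1}$ on $\mathcal C$, with each element supported on one cube of side $2h$. Let $\varphi(z)$ list an orthonormal basis of the range of $\mathsf P_k$ on $\mathcal C\times[0,1]^q$, with each element supported on one cube of side $\delta$. On $\mathcal C$,
$$T=\delta^{d/2}e^\top\mathbf M\mathbf b,\qquad \mathbf M=\int Fe\varphi^\top,\qquad \mathbf b=\delta^{-d/2}\int\varphi\,\Delta_kG.$$

All rows of $\mathbf M$ multiply the same vector $\mathbf b$. The product can therefore be large only along leading singular directions of $\mathbf M$. There are few such directions, and they can be learned without estimating $\mathbf b$.

**Algorithm 2.** *(Spectral learner, with $\Lambda=\Lambda_{\rm int}$)*

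*Step 1. For each hard piece and cube $\mathcal C$, compute $\hat{\mathbf M}_i=\hat F_i(e\varphi^\top)$ for $i=1,2,3$, and $\hat{\mathbf b}=\delta^{-d/2}\hat G_4(\Delta_k\varphi)$.*

*Step 2. Let $\theta=C_1\epsilon^2\eta_G^{-2}\log^2n$, with $C_1$ a large constant. Let $\mathbf Q$ project onto the eigenvectors of $(\hat{\mathbf M}_1\hat{\mathbf M}_2^\top+\hat{\mathbf M}_2\hat{\mathbf M}_1^\top)/2$ with eigenvalue above $2\theta$. Estimate $T$ on $\mathcal C$ by $\delta^{d/2}e^\top\mathbf Q\hat{\mathbf M}_3\hat{\mathbf b}$.*

*Step 3. Treat the other pieces, and combine the estimates, as in Algorithm 1.*

**Proposition 4.** *Algorithm 2 estimates each hard piece with mean integrated squared error at most $C\epsilon^2\log^2n$.*

## 5 Theory

**Theorem 1.** *Under Assumptions 1 and 2, for every $x_0\in[0,1]^d$,*
$$c\,n^{-1/\Lambda_{\rm pt}}\le\inf_{\hat\tau}\sup_{P\in\mathcal P}\big(\mathbb E|\hat\tau(x_0)-\tau(x_0)|^2\big)^{1/2}\le C\,n^{-1/\Lambda_{\rm pt}}\log^2n,$$
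$$c\,n^{-1/\Lambda_{\rm int}}\le\inf_{\hat\tau}\sup_{P\in\mathcal P}\big(\mathbb E\|\hat\tau-\tau\|_2^2\big)^{1/2}\le C\,n^{-1/\Lambda_{\rm int}}\log^3n.$$
*Algorithms 1 and 2 attain the respective upper bounds. The lower bounds hold in the submodel with $f_a\equiv1/2$ and $g_a\equiv1/4$.*

Thus the oracle $L^2$ rate is attainable, up to logarithms, exactly when $\max(\Lambda_1,\Lambda_2)\le\Lambda_0$. Formally setting $q=0$ reduces both exponents to (1), so the additional regimes come from the surrogates.

For $2u<\gamma<\sigma$, direct calculation gives
$$\Lambda_3-\Lambda_2=1-\frac{2u}\gamma>0,\qquad 
2(\Lambda_3-\Lambda_1)=\Big(\frac1\gamma-\frac1\sigma\Big)\Big(d-\frac{Du}v\Big),\qquad 
2(\Lambda_3-\Lambda_0)=Dr_*-2-\frac d\gamma.$$

**Corollary 1.** *In the model of Theorem 1, the $L^2$ minimax rate is polynomially faster than the pointwise rate if and only if*
$$2u<\gamma<\alpha+\beta,\qquad dv>Du,\qquad D(\gamma-u)>v(2\gamma+d).$$

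We next show that higher polynomial order cannot replace the spectral step. A *U-statistic of order $m$* is an estimator
$$\hat\tau(x)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\mathsf k(x;O_{i_1},\dots,O_{i_m})$$
with a symmetric, square-integrable, nonrandom kernel. The kernel may depend on $n$ and on the model parameters.

**Theorem 2.** *Under Assumptions 1 and 2, let $2u<\gamma<\alpha+\beta$ and fix $m\ge2$. For large $n$, every U-statistic of order $m$ satisfies*
$$\sup_{P\in\mathcal P}\big(\mathbb E\|\hat\tau-\tau\|_2^2\big)^{1/2}\ge c_m\,n^{-1/\Lambda^{(m)}},\qquad \Lambda^{(m)}=\Lambda_2+\frac2m(\Lambda_3-\Lambda_2).$$
*This also holds in the submodel with $f_a\equiv1/2$ and $g_a\equiv1/4$. In particular, if $\Lambda_2\ge\max(\Lambda_0,\Lambda_1)$, every fixed order is polynomially suboptimal.*

Theorem 2 does not cover kernels learned from the data. Algorithm 2 uses such a kernel. All proofs are in the Appendix.

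## 6 Examples

**Equal smoothness.** Let $\alpha=\beta=\gamma$ and ignore logarithms. With the usual Hölder nuisance rates, the SA-learner's product term $r_\mu r_\rho$ is $n^{-2\gamma/(2\gamma+D)}$. Its bound gives the oracle rate for $q\le2\gamma+d$. By Theorem 1, that rate is attainable exactly when
$$q\le2(2\gamma+d).$$
The admissible surrogate dimension can therefore be doubled, and no further. Beyond this threshold, the minimax rate is $n^{-4\gamma/(4\gamma+2d+q)}$.

**Unequal smoothness.** Let $d=3$, $q=10$, $\{\alpha,\beta\}=\{0.1,1\}$ and $\gamma=0.5$. The rates $n^{-1/\Lambda}$ are as follows.

| Rate | $\Lambda$ |
|---|---|
| SA-learner bound with the usual Hölder nuisance rates | 13.47 |
| Formula (1) with its last $d$ replaced by $D$ | 9.91 |
| Pointwise minimax | 9.2 |
| $L^2$ lower bound for U-statistics of order $m$ | $8.6+1.2/m$ |
| $L^2$ minimax | 8.6 |
| Oracle | 8 |

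Here $\Lambda_1\approx8.27$, so $\Lambda_3>\Lambda_2>\Lambda_1>\Lambda_0$. These strict inequalities persist on an open set of smoothness parameters.

## 7 Conclusion

Under smooth designs, Theorem 1 identifies the best polynomial rate that any improvement of the SA-learner can have. Integrating out surrogates creates regimes with no counterpart in (1). In some of them, the configurations that are hardest at individual points cannot occur everywhere at once without leaving a detectable low-rank signal. We have not determined the exact logarithmic factors. Adaptation to unknown smoothness, rough design densities and vanishing labeling probabilities also remain outside our results.

## REFERENCES

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

Anonymous. SA-Learner: Surrogate-assisted meta-learner with missing outcomes. Manuscript under review, n.d.

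L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 1995.

M. Bonvini and E. H. Kennedy. Fast convergence rates for dose-response estimation. *arXiv preprint*, 2022.

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Annales scientifiques de l'École Normale Supérieure*, 1981.

C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.

T. T. Cai and M. G. Low. Nonquadratic estimators of a quadratic functional. *Annals of Statistics*, 2005.

L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*, 2016.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

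Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

N. Kallus and X. Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society B*, 2024.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 2017.

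J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Z. Zeng, D. Arbour, A. Feller, R. Addanki, R. Rossi, R. Sinha, and E. H. Kennedy. Continuous treatment effects with surrogate outcomes. *International Conference on Machine Learning*, 2024.

Y. Zhang, A. Chakrabortty, and J. Bradic. Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Information and Inference*, 2023.

## A Appendix: Upper Bounds

Sections A.1–A.4 are conditional on fold 0. The projections are uniformly bounded on $L^\infty$. By Taylor's theorem, the level-$k$ projection approximates a function in $\mathcal H^s(C)$, for $s\le\ell$, with uniform error $C2^{-ks}$. Since $h\ge\epsilon^{1/\gamma}$ and $\Lambda\ge\Lambda_0$, every piece satisfies
$$1/(nh^d)\le\epsilon^2.\tag{6}$$

### A.1 Proof of Proposition 1

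Let $W_k=(\mu^\circ-\mathsf P_k\mu^\circ)(p^\circ-\mathsf P_kp^\circ)$. Then $W_{-1}=\mu^\circ p^\circ$ and
$$W_{k-1}-W_k=(\mathsf R_k\mu^\circ)(\Delta_kp^\circ)+(\mathsf R_kp^\circ)(\Delta_k\mu^\circ).$$
Also $\|W_K\|_\infty\le C2^{-K\sigma}\le C\epsilon$. Summing over $k$, integrating over $s$ and using $\sum_j\Pi_{k,j}=\Pi_J$ proves the first claim.

Suppose $j>k$, and fix $s$ and a dyadic $x$-cube of side $2h$. On that cube, $\Delta_kG$ and $F-\mathsf R_kF$ are polynomials in $x$ of degree at most $\ell$. Their product is annihilated by $\Pi_j-\Pi_{j-1}$, which gives the formula for $T$.

For the same reason, we may subtract from $F(\cdot,s)$ its Taylor polynomial on the cube. The remainder is at most $C\eta_F$, and $|\Delta_kG|\le C\eta_G$. ∎

### A.2 Proof of Proposition 2

The operators $\mathsf R_k$ and $\Delta_k$ are self-adjoint contractions on $L^2$. Unbiasedness follows from (4) and the independence of the folds.

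We have $\|\mathcal K_x\|_2^2\le Ch^{-d}$. By (4), $\mathbb E\tilde G(z)^2\le C\{1+1/(n\delta^D)\}$ for all $z$. Conditioning on fold 4 and using (4) twice gives
$$\operatorname{Var}\hat T(x)\le\frac Cn\,\mathbb E\|\mathcal K_x\tilde G\|_2^2+\frac Cn\|\Delta_k(\mathcal K_x\mathsf R_kF)\|_2^2\le\frac C{nh^d}+C\Gamma^2.$$
Now apply (6). ∎

### A.3 Proof of Proposition 3

Write $h=\epsilon^t$ and $\delta=\epsilon^r$, so that $0\le t\le1/\gamma$ and $0\le r\le1/\sigma$. The condition $\Gamma>\epsilon$ reads
$$dt+Dr+2>2\Lambda.\tag{7}$$
Since $\Lambda\ge\Lambda_1$, it forces $t>1/\max(\gamma,\sigma)$. Hence $\gamma<\sigma$ and $t>1/\sigma\ge r$. In particular, $j>k$.

Now let the piece be hard, so that also $s_Ft+s_Gr<1$. This inequality and (7) give
$$s_F(t-1/\sigma)<s_G(1/\sigma-r),\qquad d(t-1/\sigma)>D(1/\sigma-r).$$
Thus $s_F/s_G<d/D$, so $s_F=u$, $s_G=v$ and $D<dv/u$. Using $\Lambda\ge\Lambda_0$ in (7),
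$$2+2d/\gamma<dt+Dr\le(d/u)(ut+vr)<d/u.$$
It follows that $\gamma>2u$. The first inequality also gives $Dr>2$, and hence $\sigma<D/2$.

The point $(t,r)$ lies in the polygon $\{0\le r\le t\le1/\gamma,\ ut+vr\le1\}$. At its vertices, two affine functions take the following values.

| Vertex $(t,r)$ | $dt+Dr+2$ | $dt+(D-4v)r+4$ |
|---|---|---|
| $(0,0)$ | $2$ | $4$ |
| $(1/\gamma,0)$ | $2+d/\gamma$ | $4+d/\gamma$ |
| $(1/\gamma,r_*)$ | $2\Lambda_3$ | $2\Lambda_2$ |
| $(1/\sigma,1/\sigma)$ | $2\Lambda_1$ | $(d+D+4u)/\sigma\le2\Lambda_1$ |

The first function is at most $2\Lambda_{\rm pt}$ on the polygon. This contradicts (7) when $\Lambda=\Lambda_{\rm pt}$.

The second function is at most $2\Lambda_{\rm int}$. When $\Lambda=\Lambda_{\rm int}$, this is exactly $\eta_G^2\Gamma\le\epsilon^2$. Finally, $h\le\delta$ and $\sigma<D/2$ give
$$\eta_F\eta_G\Gamma(h/\delta)^{d/2}\le n^{-1}\delta^{\sigma-(D+d)/2}\le\epsilon^{\Lambda+1-(D+d)/(2\sigma)}\le\epsilon^2,$$
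where the last step uses $\Lambda\ge\Lambda_1$. ∎

### A.4 Proof of Proposition 4

Fix $\mathcal C$. The matrix $\mathbf M$ has $N_1\asymp(\delta/h)^d$ rows and $N_2\asymp\delta^{-q}$ columns. Put $\xi^2=1/(n\delta^d)$. Hardness and (5) imply
$$\epsilon<\Gamma\le\epsilon^2/\eta_G^2<\eta_F^2\le1.$$
In particular $N_1,N_2\le Cn^2$. By (6) and the definition of $\Gamma$,
$$\xi\sqrt{N_1}\le C\epsilon\le C\Gamma,\qquad \xi^2\sqrt{N_1N_2}\le C\Gamma,\qquad \xi^4N_2\le C\Gamma^2(h/\delta)^d.\tag{8}$$

The Taylor argument of A.1 bounds each entry of $\mathbf M$ by $C\eta_Fh^{d/2}\delta^{q-D/2}$. Therefore
$$\|\mathbf M\|_{\rm F}\le C\eta_F,\qquad |\mathbf b|\le C\eta_G.$$
The vector $\varphi(z)$ has a bounded number of nonzero entries, and for every vector $y$,
$$|e(x)|^2\le Ch^{-d},\qquad|\varphi(z)|^2\le C\delta^{-D},\qquad \int(y^\top\varphi(x,s))^2ds\le C\delta^{-d}|y|^2.\tag{9}$$
Let $\mathbf E_i=\hat{\mathbf M}_i-\mathbf M$. By (4) and (9), for unit vectors $y,y'$ of the appropriate dimensions,
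$$\mathbb E(y^\top\mathbf E_iy')^2\le C\xi^2,\qquad \operatorname{Var}(y'^\top\hat{\mathbf b})\le C\xi^2.\tag{10}$$

**The Gram matrix.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\mathbf Z_l$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf Z_l\|\le B$, and let $V$ bound both $\|\sum\mathbb E\mathbf Z_l\mathbf Z_l^\top\|$ and $\|\sum\mathbb E\mathbf Z_l^\top\mathbf Z_l\|$. Then
$$\mathbb P\Big(\Big\|\sum\mathbf Z_l\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2V+2Bx/3)\}.$$

Let $\mathbf B$ be a fixed matrix with $N_2$ rows and at most $Cn^2$ columns, and let $\|\mathbf B\|_{\rm row}$ be its largest row norm. By (9), the summands of $\mathbf E_i\mathbf B$ have norm at most $C\Gamma\|\mathbf B\|_{\rm row}$. The two variance terms are at most $C\xi^2\|\mathbf B\|_{\rm F}^2$ and $C\xi^2N_1\|\mathbf B\|^2$. Hence, with probability at least $1-n^{-5}$,
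$$\|\mathbf E_i\mathbf B\|\le C\log n\,\big\{\xi\|\mathbf B\|_{\rm F}+\xi\sqrt{N_1}\|\mathbf B\|+\Gamma\|\mathbf B\|_{\rm row}\big\}.\tag{11}$$

Apply (11) and (8) with $\mathbf B$ equal to $\mathbf M^\top$, to each coordinate vector, and to the identity. This gives, for $i=1,2$,
$$\|\mathbf E_i\mathbf M^\top\|\le C\Gamma\log n,\qquad \|\mathbf E_2^\top\|_{\rm row}\le C\Gamma\log n,\qquad \|\mathbf E_2\|\le C(\xi\sqrt{N_2}+\Gamma)\log n.$$
Next condition on fold 2 and take $\mathbf B=\mathbf E_2^\top$, for which $\|\mathbf B\|_{\rm F}\le\sqrt{N_1}\|\mathbf B\|$. Then
$$\|\mathbf E_1\mathbf E_2^\top\|\le C\log^2n\,\big\{\xi\sqrt{N_1}(\xi\sqrt{N_2}+\Gamma)+\Gamma^2\big\}\le C\Gamma\log^2n.$$
By a union bound and (5), for $C_1$ large the event
$$\mathcal E=\{\|\hat{\mathbf M}_1\hat{\mathbf M}_2^\top-\mathbf M\mathbf M^\top\|\le\theta\}$$
has probability at least $1-1/n$.

On $\mathcal E$, unit vectors $y$ in the range of $\mathbf Q$ satisfy $|\mathbf M^\top y|^2\ge\theta$. Those in its kernel satisfy $|\mathbf M^\top y|^2\le3\theta$. Thus
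$$\operatorname{rank}\mathbf Q\le C\eta_F^2/\theta,\qquad\|(I-\mathbf Q)\mathbf M\|^2\le3\theta.$$

**The estimation error.** Write
$$\mathbf Q\hat{\mathbf M}_3\hat{\mathbf b}-\mathbf M\mathbf b=-(I-\mathbf Q)\mathbf M\mathbf b+\mathbf Q\mathbf M(\hat{\mathbf b}-\mathbf b)+\mathbf Q\mathbf E_3\hat{\mathbf b}.$$
Given folds 1 and 2, (10) bounds its mean squared norm by a constant times
$$\eta_G^2\|(I-\mathbf Q)\mathbf M\|^2+\xi^2\eta_F^2+\xi^2N_1\eta_G^2+\xi^4N_2\operatorname{rank}\mathbf Q.$$
The middle two terms are at most $C\epsilon^2$ by (8). On $\mathcal E$, the first is at most $C\epsilon^2\log^2n$. By (8) and (5), the last is at most
$$C\Gamma^2(h/\delta)^d\eta_F^2\eta_G^2/\epsilon^2\le C\epsilon^2.$$
Off $\mathcal E$, the whole expression is bounded by a constant, and $1/n\le\epsilon^2$.

The integrated squared error is the average of these squared norms over the $\delta^{-d}$ cubes. ∎

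### A.5 Upper bounds in Theorem 1

There are $O(\log^2n)$ pieces. By Propositions 1–3, each piece that is not hard has root mean squared error at most $C\epsilon$ at every point. Algorithm 1 has no hard pieces. For Algorithm 2, Proposition 4 handles them in $L^2$.

It remains to compare $\Pi_J(\nu_1^\circ-\nu_0^\circ)$ with $\tau$. By (2) and $\tau\in\mathcal H^\gamma(L)$,
$$\|\Pi_J(\nu_1^\circ-\nu_0^\circ)-\tau\|_\infty\le C\epsilon+C\sum_a\big(\|\hat f_a-f_a\|_\infty+\|\hat g_a-g_a\|_\infty\big).$$
Minkowski's inequality and (3) complete the proof. ∎

## B Appendix: Lower Bounds

In this appendix $c>0$ is a small amplitude constant, and the constants $C$ do not depend on it.

### B.1 The prior

Under $P_0$, let $Z$ be uniform, let $A,R$ be fair coins, and let $Y$ be a fair sign, all independent. For functions $\mu,w$ bounded by $1/2$, with $\int\mu\,ds=\int w\,ds=0$, consider the law with likelihood ratio
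$$1+A\{RY\mu(Z)+(1-R)w(Z)\}$$
with respect to $P_0$. It has $f_a=1/2$, $g_a=1/4$, $\mu_0=0$, $\rho_0=1/2$, and
$$\mu_1=\mu,\qquad\rho_1=\frac1{2+w},\qquad\tau=\frac12\int\mu w\,ds.$$
It is compatible with Assumption 1. Given $X$, draw each $(S(a),Y(a))$ from its arm's law independently of $A$, and then draw $R$ with probability $\rho_A(Z)$.

Fix $\epsilon\in(0,1)$ and $t,r\ge0$ such that
$$t\le1/\gamma,\qquad u\max(t,r)+vr\le1.\tag{12}$$
Take powers of two $h\in(\epsilon^t/2,\epsilon^t]$ and $\delta\in(\epsilon^r/32,\epsilon^r/16]$.

**Cells.** Choose a smooth $\phi$ that vanishes outside $(-1,1)^d$ and satisfies $\sum_{l\in\mathbb Z^d}\phi(x-l)^2=1$. For $o\in\{0,1\}^d$, choose smooth $\psi_o$ with disjoint compact supports in $(0,1)^q$, with $\int\psi_o=0$ and $\int\psi_o^2=1$. For $j=(l,l')$, where $l'\in\{0,\dots,\delta^{-1}-1\}^q$, set
$$B_j(x,s)=\phi(x/\delta-l)\,\psi_{l\bmod2}(s/\delta-l').$$
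The *cells* $\{B_j\ne0\}$ are disjoint and have volume at most $C\delta^D$. For every $x$,
$$\int B_j\,ds=0,\qquad\sum_j\int B_j^2\,ds=1.$$

**Blocks.** Let $0\le H\le1$ be smooth, supported in $[1/4,3/4]^d$ and equal to one at the center. For $L^2$ loss, use all the bumps $H_i(x)=H(x/h-i)$ with $i\in\{0,\dots,h^{-1}-1\}^d$. For pointwise loss, use a single such bump, translated to be centered at $x_0$. The *blocks* are the sets $\{H_i\ne0\}\times[0,1]^q$.

Draw independent fair signs $\lambda_j$ and $\omega_i$. With $\eta_F=c\epsilon^{1-vr}$ and $\eta_G=c\epsilon^{vr}$, put
$$F=\eta_F\Big(\sum_i\omega_iH_i\Big)\Big(\sum_j\lambda_jB_j\Big),\qquad G=\eta_G\sum_j\lambda_jB_j.$$
Set $(\mu,w)=(F,G)$ if $\beta\le\alpha$, and $(\mu,w)=(G,F)$ otherwise. In both cases,
$$\tau=\tfrac12c^2\epsilon\sum_i\omega_iH_i.\tag{13}$$
The Hölder norms of $F$, $G$ and $\tau$, of orders $u$, $v$ and $\gamma$, are at most $C\eta_F\min(h,\delta)^{-u}$, $C\eta_G\delta^{-v}$ and $Cc^2\epsilon h^{-\gamma}$. By (12), each is at most $Cc$. For small $c$, the prior is therefore supported on $\mathcal P$.

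Define
$$\iota_n=\max_i\mathbb E\big[\mathbb E(\omega_i\mid O_1,\dots,O_n)^2\big].$$
The expected posterior variance of each $\omega_i$ is at least $1-\iota_n$. By (13), the Bayes squared risk for the relevant loss is at least
$$C^{-1}c^4\epsilon^2(1-\iota_n).\tag{14}$$

### B.2 An information bound

**Lemma 1.** *For a sufficiently large constant $C$, let*
$$I_1=Cn\eta_F^2h^d,\qquad I_2=Cn\eta_F^2\delta^D,\qquad I_3=Cn\eta_G^2\delta^D.$$
*Then:*

*(a) $\iota_n\le I_1$;*

*(b) $\iota_n\le I_1I_3$ if each cell meets at most one block;*

*(c) $\iota_n\le2I_1I_3$ if $I_1I_2\le1/2$.*

*Proof.* Form a graph whose vertices are the blocks, the cells and a root. They carry the signs $\omega_i$, $\lambda_j$ and $+1$, respectively.

A treated observation has type $F$ or type $G$, according to which function appears in its likelihood ratio. The type is determined by $R$. Assign a type-$F$ observation in block $i$ and cell $j$ to the edge $(i,j)$. Assign a type-$G$ observation in cell $j$ to the edge from $j$ to the root. All remaining observations have likelihood ratio one.

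The probability $p_e$ of assignment to an edge $e$ does not depend on the signs. This is because $Y$ is symmetric under $P_0$ and $\int B_j\,ds=0$. Condition on all assignments, and let $n_e$ be the edge counts.

Given the signs, the data on different edges are independent. The data on $e$ have density $f_{e,+}$ or $f_{e,-}$, according to the product $\zeta_e$ of the signs at its ends. Subadditivity of squared Hellinger distance gives
$$\chi_e:=\min\Big\{1,\int\big(\sqrt{f_{e,+}}-\sqrt{f_{e,-}}\big)^2\Big\}\le Cn_e\eta_e^2,$$
where $\eta_e$ is $\eta_F$ or $\eta_G$ according to the type.

We now carry out the information-percolation comparison. Replace the data on one edge $e$ by a channel that reveals $\zeta_e$ with probability $\chi_e$ and otherwise reveals nothing. We claim that this cannot decrease the second moment of the posterior mean of $\omega_i$.

To see this, condition on the outputs of all other edges, and let $\pi$ be the conditional probability that $\zeta_e=1$. The conditional mean of $\omega_i$ given $\zeta_e$ has the form $c_0+c_1\zeta_e$. Its conditional mean given the data on $e$ therefore has variance
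$$c_1^2\operatorname{Var}(\zeta_e)\cdot\pi(1-\pi)\int\frac{(f_{e,+}-f_{e,-})^2}{\pi f_{e,+}+(1-\pi)f_{e,-}}.$$
The factor after the dot is a fraction of explained variance, so it is at most one. It is also at most the squared Hellinger distance, because Cauchy–Schwarz gives
$$\pi(1-\pi)\big(\sqrt{f_{e,+}}+\sqrt{f_{e,-}}\big)^2\le\pi f_{e,+}+(1-\pi)f_{e,-}.$$
The revealing channel gives the factor $\chi_e$ and the same mean. This proves the claim.

Replace all the edges in turn. The posterior mean of $\omega_i$ is then zero unless revealed edges connect $i$ to the root, since otherwise all signs in its component can be flipped. Thus $\iota_n$ is at most the largest probability of such a connection.

For distinct edges, multinomial counts satisfy $\mathbb E\prod_en_e\le\prod_enp_e$. A given simple path is therefore revealed with probability at most the product of the weights $Cnp_e\eta_e^2$ along it. The weights at a block sum to at most $I_1$. The weights from a cell to the blocks sum to at most $I_2$. Each edge at the root has weight at most $I_3$.

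A connection requires a revealed edge at $i$, which proves (a). The paths that pass through $l$ further blocks have total weight at most $I_1(I_2I_1)^lI_3$. In case (b), only $l=0$ is possible. Summing over $l\ge0$ proves (c). ∎

### B.3 Lower bounds in Theorem 1

We use (14) four times. Each choice below satisfies (12) and gives $\iota_n\le1/2$ for small $c$.

**Exponent $\Lambda_0$, both losses.** Take $(t,r)=(1/\gamma,0)$ and $\epsilon=n^{-1/\Lambda_0}$. Lemma 1(a) gives $\iota_n\le Cc^2n\epsilon^{2+d/\gamma}=Cc^2$.

**Exponent $\Lambda_1$, both losses.** Take $(t,r)=(1/\max(\gamma,\sigma),1/\sigma)$ and $\epsilon=n^{-1/\Lambda_1}$. Then $\delta\le h/8$. Cells have width $2\delta$ in $x$, and blocks are at least $h/2$ apart. Lemma 1(b) gives
$$\iota_n\le Cc^4n^2\epsilon^{2+dt+Dr}=Cc^4.$$

For the last two choices, suppose $2u<\gamma<\sigma$ and take $(t,r)=(1/\gamma,r_*)$. Then $r<t$ and $ut+vr=1$.

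**Exponent $\Lambda_3$, pointwise loss.** Take $\epsilon=n^{-1/\Lambda_3}$. There is only one block, so Lemma 1(b) gives $\iota_n\le Cc^4n^2\epsilon^{2\Lambda_3}=Cc^4$.

**Exponent $\Lambda_2$, $L^2$ loss.** Here $\eta_F=c\epsilon^{u/\gamma}$ and $\eta_G/\eta_F=\epsilon^{\Lambda_3-\Lambda_2}$. For any sample size $n'\le2\epsilon^{-\Lambda_2}$, we have $I_1I_2\le Cc^4n'^2\epsilon^{2\Lambda_2}\le Cc^4$. Since $I_3=I_2(\eta_G/\eta_F)^2$, Lemma 1(c) gives
$$\iota_{n'}\le Cc^4\epsilon^{2(\Lambda_3-\Lambda_2)}.\tag{15}$$
Take $\epsilon=n^{-1/\Lambda_2}$ and $n'=n$. ∎

### B.4 Proof of Theorem 2

Use the last prior of B.3 with $\epsilon=n^{-1/\Lambda^{(m)}}$, and put $n'=\lceil\epsilon^{-\Lambda_2}\rceil$. For large $n$, we have $2m\le n'\le n$, and
$$(n/n')^m\le\epsilon^{-2(\Lambda_3-\Lambda_2)}.\tag{16}$$
By (13), $\|\tau\|_2$ equals a constant $\tau_0\asymp c^2\epsilon$ on the support of the prior.

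Suppose that a U-statistic $\hat\tau_n$ of order $m$ has $\mathbb E_P\|\hat\tau_n-\tau\|_2^2\le\tau_0^2/4$ throughout that support. Let $\hat\tau_{n'}$ apply the same kernel to the first $n'$ observations. The two statistics have the same mean under every $P$, so averaging over the prior gives
$$\mathbb E\langle\hat\tau_{n'},\tau\rangle\ge\tau_0^2/2.\tag{17}$$

Hoeffding's (1948) formula states that
$$\operatorname{Var}_P\hat\tau_n(x)=\sum_{l=1}^m\binom ml^2\binom nl^{-1}V_l(x),$$
where $V_l(x)\ge0$ depends only on the kernel and on $P$. Since $\binom nl/\binom{n'}l\le(2n/n')^m$ for $l\le m$,
$$\mathbb E_P\|\hat\tau_{n'}\|_2^2\le(3\tau_0/2)^2+(2n/n')^m\tau_0^2/4\le3(2n/n')^m\tau_0^2.$$

The posterior mean $\bar\tau=\mathbb E[\tau\mid O_1,\dots,O_{n'}]$ satisfies $\mathbb E\|\bar\tau\|_2^2\le\iota_{n'}\tau_0^2$. By Cauchy–Schwarz, (15) and (16),
$$\mathbb E\langle\hat\tau_{n'},\tau\rangle=\mathbb E\langle\hat\tau_{n'},\bar\tau\rangle\le\tau_0^2\sqrt{3(2n/n')^m\iota_{n'}}\le C2^{m/2}c^2\tau_0^2.$$
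For $c$ sufficiently small, depending on $m$, this contradicts (17). The worst-case root mean squared risk therefore exceeds $\tau_0/2$. ∎
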